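# Monte Carlo Size in Characteristic Function Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Characteristic function ICA (CHFICA) minimizes a Gaussian integral over frequencies. Chen & Bickel replaced the integral by an average over $K$ random Gaussian frequencies and suggested that $K$ of order $\log n$ is enough for $n$ observations. In this paper we find how large $K$ must be for the global minimizer to be $\sqrt n$-consistent, in identifiable models of fixed dimension and without prewhitening. If the sources have finite means, any $K\to\infty$ suffices. If they only have a moment of order $\alpha\in(0,1)$, the worst-case threshold is $n^{(1-\alpha)/(4-2\alpha)}$ up to logarithmic factors. With no moment condition, no size suffices: for every sequence $K\to\infty$, we construct two fixed sources with smooth densities for which the error exceeds $1/\log n$ along a subsequence, with probability tending to one. In contrast, the exact integral gives a $\sqrt n$-consistent estimate in every identifiable model.

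**Keywords:** Empirical Characteristic Function, Random Fourier Features, Heavy Tails, Lower Bound, Compound Poisson Distribution

## 1. Introduction

In independent component analysis (ICA) one observes $n$ independent copies of

$$X=AS, \tag{1}$$

where $A$ is an unknown nonsingular $m\times m$ matrix and the sources $S_1,\dots,S_m$ are independent with unknown distributions. The parameter of interest is the demixing matrix $W_0=A^{-1}$. Its rows are determined up to order and scale if no source is degenerate and at most one is Gaussian (Kagan, Linnik & Rao 1973, Comon 1994).

CHFICA estimates $W_0$ by making the joint empirical characteristic function of the recovered sources close to the product of its marginals (Eriksson & Koivunen 2003, Chen & Bickel 2003, 2005). Chen & Bickel (2003) proved that it is consistent, and $\sqrt n$-consistent under finite variances, and used it to start an efficient one-step estimate. Because one evaluation of the contrast takes order $n^2$ operations, they introduced a Monte Carlo version (MCCHFICA) with $K=\max(50,10\log(nm))$ frequencies. They stated that a logarithmic size gives a good initial estimate, but proved no rate for it.

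Later work falls into two groups. The first studies exactly integrated contrasts. Starck (2025) obtains asymptotic normality for a class of characteristic function estimates under second moments. Kumar, Sarkar, Bickel & Bean (2024) prove uniform convergence of a related score for sub-Gaussian data. For distance covariance, Davis & Ng (2023) prove consistency with infinite variance, and Martinoli, Di Francesco, Moneta & Seri (2026) derive the limit law under more than four moments.

The second group studies random frequencies, now known as random Fourier features (Rahimi & Recht 2007). They approximate a kernel on compact sets at rate $K^{-1/2}$ (Sriperumbudur & Szabó 2015), and order $\sqrt n\log n$ of them preserve the basic rate of kernel ridge regression (Rudi & Rosasco 2017). Bach (2017) gives lower bounds for function approximation, and Sela & Kimmel (2016) apply random features to kernel ICA. We know of no result that identifies the number of frequencies needed to preserve the rate of an ICA estimate.

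Here we identify this number for MCCHFICA. The table gives the sizes that do and do not guarantee $\sqrt n$-consistency for all identifiable models in each class, with $\kappa=(1-\alpha)/(4-2\alpha)$ and $K\to\infty$ throughout.

| Condition on the sources | Sufficient | Not sufficient |
|---|---|---|
| finite mean | any $K$ | none |
| moment of order $\alpha\in(0,1)$ | $K\ge n^{\kappa}\log n$ | $K=o(n^{\kappa}/\log^5 n)$ |
| moment of some positive order | $K\ge n^{1/4}$ | $K\le n^{b}$ with $b<1/4$ |
| no condition | exact integral | every sequence of finite $K$ |

Section 2 proves the upper bounds. Section 3 constructs sources that match them up to logarithmic factors, and Section 4 treats sources without moments. Appendices A, B and C contain the remaining proofs.

We write $\|x\|$ for the Euclidean norm, $|W|$ for the Frobenius norm, $W_i$ for the $i$th row of $W$, and $\mathrm i=\sqrt{-1}$. The norm of $L^2(H)$ is $\|\cdot\|_H$. Positive constants $c,C$ may change from line to line. They may depend on the model, but not on $n$, $K$ or $W$.

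## 2. $\sqrt n$-consistency with exact and Monte Carlo integration

We use the parameter space of Chen & Bickel (2003),

$$\Omega=\{W:\ \|W_k\|=1,\ W_{kk}\ge |W_{ik}|\ \text{ for } 1\le k\le i\le m\}.$$

The *identifiability conditions* are that no source is degenerate, at most one is Gaussian, and $W_0\in\Omega$ has a positive diagonal and satisfies the inequalities strictly for $k<i$.

Let $\psi(t;U)$ and $\psi_n(t;U)$ be the population and empirical characteristic functions of $U$. Write $\psi_j$ for the characteristic function of $S_j$, and $\Psi(t)=\prod_j\psi_j(t_j)$. Define

$$D_n(W,t)=\psi_n(t;WX)-\prod_{i=1}^m\psi_n(t_i;W_iX),$$

and define $D(W,t)$ in the same way from $\psi$. Let $G=N(0,I_m)$. Draw $t^1,\dots,t^K$ from $G$, independently of each other and of the data, and let $G_K$ be their empirical distribution. The size $K=K_n$ is nonrandom. CHFICA and MCCHFICA are any measurable choices of

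$$\hat W=\operatorname*{argmin}_{W\in\Omega}\|D_n(W,\cdot)\|_G,\qquad 
\hat W_K=\operatorname*{argmin}_{W\in\Omega}\|D_n(W,\cdot)\|_{G_K}. \tag{2}$$

Probabilities refer jointly to the data and the frequencies. Under the identifiability conditions, $W_0$ is the only zero in $\Omega$ of the continuous function $\|D(W,\cdot)\|_G$ (Chen & Bickel 2003, Lemma 7).

Without moments, $D$ need not be differentiable in $W$, so we describe it by three quantities. Put $V=WA$, $\epsilon_j=\max_{i\ne j}|V_{ij}|$, and

$$\epsilon=\max_j\epsilon_j,\qquad u=\sum_jE\min(1,\epsilon_j|S_j|),\qquad v=\sum_jE\min(1,\epsilon_j^2S_j^2).$$

Clearly $u^2\le mv$. The rows of $W$ and $W_0$ are unit vectors, so $|V_{ii}-1|\le m\epsilon$ near $W_0$. Hence $c\epsilon\le|W-W_0|\le C\epsilon$ there.

**Lemma 1 (Local behavior)** *Under the identifiability conditions there is a cube $B=[-\delta,\delta]^m$ such that, for all $W\in\Omega$ near $W_0$:*

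*(a) $|D(W,t)|\le Cu$ for $t\in B$;*

*(b) $\int_B|D(W,t)|\,dG(t)\ge c\epsilon$;*

*(c) $G\{t\in B:|D(W,t)|\ge cv\}\ge c$.*

**Proof** See Appendix A. ■

Thus a signal of size $\epsilon$ is always present on average, but it may be carried by a fraction of the frequencies as small as $\epsilon/u$. A signal of size $v$ is present on a fixed fraction.

**Theorem 2 (Exact integration)** *Under the identifiability conditions alone, $|\hat W-W_0|=O_p(n^{-1/2})$.*

**Proof** Since $D(W_0,\cdot)=0$, definition (2) gives

$$\|D(\hat W,\cdot)\|_G\le2\sup_\Omega\|D_n-D\|_G. \tag{3}$$

The right side is $O_p(n^{-1/2})$ by Lemma 8(i) in Appendix B. Compactness of $\Omega$ gives consistency, and Lemma 1(b) then gives the rate. ■

For $0<\alpha<1$, set

$$\gamma=\frac{2-\alpha}{2-2\alpha},\qquad \kappa=\frac1{4\gamma}=\frac{1-\alpha}{4-2\alpha}.$$

**Theorem 3 (Monte Carlo integration)** *Suppose that the identifiability conditions hold and $K\to\infty$.*

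*(i) $\hat W_K$ is consistent.*

*(ii) If $E\|S\|<\infty$, then $|\hat W_K-W_0|=O_p(n^{-1/2})$.*

*(iii) If $E\|S\|^\alpha<\infty$ with $0<\alpha<1$, and $K/\log n\to\infty$, then*

$$|\hat W_K-W_0|=O_p\Big(n^{-1/2}+n^{-1/4}\Big(\frac{\log n}{K}\Big)^{\gamma}\Big).$$

**Proof** (i) Inequality (3) also holds for $(\hat W_K,G_K)$. Its right side is then $o_p(1)$, because empirical characteristic functions are bounded and converge uniformly on compact sets. The function $|D|^2$ is bounded and continuous and $\Omega$ is compact, so the uniform law of large numbers gives $\sup_\Omega\big|\|D\|_{G_K}-\|D\|_G\big|=o_p(1)$. Consistency follows.

For the other parts, let $\Gamma(W)=\int_B|D(W,t)|\,dG_K(t)$. By (3) and Lemma 8(ii),

$$\Gamma(\hat W_K)=O_p(n^{-1/2}). \tag{4}$$

(ii) Each $\psi_j$ is continuously differentiable. Therefore $D(W,t)=\dot D(t)[W-W_0]+o(|W-W_0|)$ uniformly on $B$, where the linear map $\dot D(t)$ is continuous in $t$. Apply the uniform law of large numbers to the functions $|\dot D(t)[\Delta]|1_B(t)$ with $|\Delta|=1$. By (i) and Lemma 1(b),

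$$\Gamma(\hat W_K)\ge(c-o_p(1))|\hat W_K-W_0|.$$

The claim follows from (4).

(iii) On $B$ we have $|D(W,t)-D(W',t)|\le C|W-W'|^\alpha$. Take an $n^{-1/\alpha}$-net of the neighborhood in Lemma 1, with at most $n^C$ points. Let $\tilde W$ be the net point closest to $\hat W_K$. Then (4) holds for $\tilde W$ too.

By Chernoff's inequality, an average of $K$ i.i.d. variables with values in $[0,b]$ and mean $\mu$ falls below $\mu/2$ with probability at most $e^{-K\mu/(8b)}$. Apply this to the indicator of the set in Lemma 1(c), and to $|D|1_B$ using Lemma 1(a,b). If $C_1$ is large enough, then with probability tending to one every net point satisfies

$$\Gamma\ge cv,\qquad\text{and}\qquad \Gamma\ge c\epsilon\ \text{ whenever } K\epsilon\ge C_1u\log n .$$

At $\tilde W$ we therefore have $v=O_p(n^{-1/2})$, and either $\epsilon\le C\Gamma(\tilde W)$ or $\epsilon<C_1u\log n/K$. The first case is settled by (4).

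For the second case, Hölder's inequality gives $(EY)^{2-\alpha}\le EY^\alpha\,(EY^2)^{1-\alpha}$ for $Y\ge0$. Hence $u^{2-\alpha}\le C\epsilon^\alpha v^{1-\alpha}$, and

$$\epsilon^{2-2\alpha}\le C(\log n/K)^{2-\alpha}v^{1-\alpha}.$$

That is, $\epsilon\le Cv^{1/2}(\log n/K)^\gamma$, which completes the proof. ■

Remark 1: (i) Theorem 2 removes the variance condition from Theorem 4 of Chen & Bickel (2003). (ii) Their one-step estimate assumes finite variances and needs a $\sqrt n$-consistent start. By Theorem 3(ii), MCCHFICA supplies one for any $K\to\infty$.

## 3. Construction of least favorable sources

We now show that the rate in Theorem 3(iii) cannot be improved below the threshold, apart from logarithms. The sources depend on the sequence $K_n$, but not on $n$ or on the frequencies drawn.

**Theorem 4 (Lower bound)** *Let $m\ge2$ and $0<\alpha<1$. Suppose that $K\to\infty$ and $K\le n^\kappa/\log^5n$ for large $n$, and put*

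$$r_n=n^{-1/4}(K\log^5n)^{-\gamma}.$$

*There is a model satisfying the identifiability conditions, with $A=I$ and $E\|S\|^\alpha<\infty$, for which*

$$\limsup_{n\to\infty}\Pr(|\hat W_K-W_0|>r_n)=1 .$$

*Its sources have smooth symmetric densities with Fisher information for location at most 1.*

The idea is to make the logarithmic derivative of $\psi_2$ almost equal to that of a Gaussian outside a set that all $K$ frequencies miss. The difficulty is that $\psi_2$ must remain positive definite. We achieve this with an odd trigonometric polynomial whose coefficients dominate those of an even peak, and which is itself concentrated near very few points.

The sampling step below is Maurey's empirical method (Pisier 1981). Series with nonnegative coefficients that concentrate on small sets also arise in Wiener's problem (Wainger 1969).

**Lemma 5 (Concentrated polynomials)** *For each integer $d\ge2$ there are polynomials*

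$$P(\theta)=1+2\sum_{l=1}^{d^2}p_l\cos l\theta,\qquad Q(\theta)=2\sum_{l=1}^{d^2}q_l\sin l\theta,$$

*and a set $\Theta$ of at most $C\log^3d$ points of $\mathbb R/2\pi\mathbb Z$, such that:*

*(a) $0\le p_l\le1$, $\ p_l\le q_l\le3p_l$, $\ \sum p_l\le d$ and $\sum lp_l\le d^2$;*

*(b) $|P(\theta)|+|Q(\theta)|\le Cd\log d\cdot\exp\{-d^2\operatorname{dist}(\theta,\Theta)^2/4\}$.*

*The constant $C$ is absolute.*

**Proof** Let $N=d^2$ and $p_l=\binom{2N}{N+l}/\binom{2N}{N}$. Then $P(\theta)=4^N\cos^{2N}(\theta/2)/\binom{2N}{N}$. Since $\binom{2N}N\ge4^N/(2\sqrt N)$,

$$0\le P(\theta)\le2d\,e^{-d^2\theta^2/4}\qquad(|\theta|\le\pi). \tag{5}$$

The bounds on $\sum p_l$ and $\sum lp_l$ follow from $P(0)\le2d$ and the binomial variance $N/2$.

The function $k(\theta)=\frac2\pi\sum_{l=1}^N\sin l\theta$ satisfies $\int_{-\pi}^\pi k(\theta)\sin l\theta\,d\theta=2$ for $1\le l\le N$. Also $|k(\theta)|\le C\min(N,1/|\theta|)$, so $\Lambda=\int_{-\pi}^\pi|k|\le C\log N$.

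Draw $\nu=\lceil2\Lambda^2\log(4N)\rceil$ independent points $\theta_r$ with density $|k|/\Lambda$. Put $b_r=\Lambda\operatorname{sign}k(\theta_r)/\nu$ and $s_l=\sum_rb_r\sin l\theta_r$. Then $Es_l=2$, and Hoeffding's inequality gives

$$\Pr\Big(\max_{1\le l\le N}|s_l-2|>1\Big)\le2Ne^{-\nu/(2\Lambda^2)}\le\tfrac12 .$$

Fix points for which every $s_l$ lies in $[1,3]$, and define

$$Q(\theta)=\tfrac12\sum_rb_r\{P(\theta-\theta_r)-P(\theta+\theta_r)\}.$$

Its coefficients are $q_l=p_ls_l$, which proves (a). Part (b) follows from (5) and $\sum|b_r|\le\Lambda$, with $\Theta=\{0,\pm\theta_1,\dots,\pm\theta_\nu\}$. ■

**Proof of Theorem 4**

*Step 1: the sources.* Let $\lambda(t)=\sum_x\mu_x\sin xt$ be a finite sum over positive integers, with $\mu_x\ge0$. Write $CP(\lambda)$ for the compound Poisson law in which each of the jumps $x$ and $-x$ has intensity $\mu_x/(2x)$. Its characteristic function is positive and has logarithmic derivative $-\lambda$. A variable $J\sim CP(\lambda)$ is integer valued, and

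$$\operatorname{var}J=\sum_xx\mu_x,\qquad \Pr(J\ne0)\le E|J|^\alpha\le\sum_xx^{\alpha-1}\mu_x. \tag{6}$$

Start with $\lambda_0(t)=\sin t$ and $n_0=1$. Suppose that $\lambda_{s-1}=\sum\mu_x\sin xt$ is given, with $\mu_1=1$. For a large $n=n_s>n_{s-1}$, to be fixed below, put

$$d=\lceil K\log^4n\rceil,\qquad a=\big\lceil(d^\alpha\log n)^{1/(1-\alpha)}\big\rceil,\qquad \beta=\frac{1}{\sqrt n\,r_n(\log n)^{1/8}} .$$

The assumption on $K$ gives $d\le n$ and $\sqrt n\,r_n\ge1$, so $\beta\le(\log n)^{-1/8}$. Let $\mu'_1=1-\beta$, and let $\mu'_x=\mu_x$ for $x>1$. With $P,Q$ from Lemma 5, define

$$\lambda_s(t)=\beta\sin t+P(at)\sum_x\mu_x'\sin xt+Q(at)\sum_x\mu_x'\cos xt. \tag{7}$$

Expanding the products gives

$$\lambda_s(t)-\lambda_{s-1}(t)=\sum_{x,l}\mu_x'\big\{(q_l+p_l)\sin((la+x)t)+(q_l-p_l)\sin((la-x)t)\big\}.$$

All these coefficients are nonnegative by Lemma 5(a). For large $n$, $a$ exceeds twice the largest frequency of $\lambda_{s-1}$. The new frequencies $la\pm x$ then exceed 1 and lie in $[la/2,2la]$.

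Take independent variables $J_0\sim CP(\lambda_0)$ and $J_s\sim CP(\lambda_s-\lambda_{s-1})$. Splitting the sum at $l=d$ shows that $\sum_lp_ll^{\alpha-1}\le Cd^\alpha$. By (6),

$$E|J_s|^\alpha\le C_sa^{\alpha-1}d^\alpha\le\frac{C_s}{\log n},\qquad \sigma_s^2:=\operatorname{var}(J_0+\dots+J_s)\le C_sad^2,$$

where $C_s\ge\sum_x\mu_x$ depends only on $\lambda_{s-1}$ and $\alpha$. Fix $n_s$ so large that $C_s\le(\log n_s)^{1/4}$ and $E|J_s|^\alpha\le2^{-s}/n_{s-1}$.

Put $R_n=r_n(\log n)^{1/4}$. Since $ad^2\le CK^{2\gamma}(\log n)^{10\gamma-1}$, at $n=n_s$ we have

$$\sqrt n\,\sigma_s^2R_n^2\le C(\log n)^{-1/4}. \tag{8}$$

Let $N_1,\dots,N_m$ be standard normal and $J_3',\dots,J_m'$ be copies of $J_0$, with all variables independent. The sources are

$$S_1=N_1,\qquad S_2=N_2+\sum_{s\ge0}J_s,\qquad S_j=N_j+J_j'\quad(j\ge3).$$

Almost surely the series has finitely many nonzero terms, and $E\|S\|^\alpha<\infty$. Only $S_1$ is Gaussian, by Cramér's theorem. The Gaussian summands give smooth positive densities with Fisher information at most 1.

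From now on, limits are taken along $n=n_s$.

*Step 2: all the frequencies miss the peaks.* The density of $at_2^k$ modulo $2\pi$ is bounded by an absolute constant. Hence

$$\Pr\Big(\min_k\operatorname{dist}(at_2^k,\Theta)\le\frac{4\sqrt{\log n}}d\Big)\le\frac{CK(\log n)^{7/2}}{d}\to0 .$$

Outside this event, (7) and Lemma 5(b) give

$$\lambda_s(t_2^k)=\beta\sin t_2^k+O(n^{-2})\qquad\text{for all }k\le K. \tag{9}$$

*Step 3: expansion of the contrast.* The terms after $J_s$ all vanish with probability at least $1-2^{-s}/n$. Deleting them therefore changes $D$ and $\Psi$ by $O(1/n)$, uniformly.

In the truncated model, $D(I,t)=0$ and the second derivatives of $D$ in $W$ are bounded by $C\sigma_s^2\|t\|^2$. The derivative at $I$ with respect to $W_{ij}$ is zero for $i=j$. For $i\ne j$ it is $\Psi(t)\,t_i\,\psi_j'(t_j)/\psi_j(t_j)$, since the sources have mean zero. Here $-\psi_j'/\psi_j$ equals $t_1$ for $j=1$, $t_2+\lambda_s(t_2)$ for $j=2$, and $t_j+\sin t_j$ for $j\ge3$.

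Introduce the coordinates

$$h_{12}=\sqrt n\,\beta W_{12},\qquad h_{21}=\sqrt n\,(W_{12}+W_{21}),\qquad h_{ij}=\sqrt n\,W_{ij}\ \text{ for all other } i\ne j,$$

and the functions

$$\begin{aligned}
f_{12}&=t_1\sin t_2, & f_{i1}&=t_it_1\quad(i\ge2),\\
f_{i2}&=t_i(t_2+\beta\sin t_2)\quad(i\ge3),\qquad & f_{ij}&=t_i(t_j+\sin t_j)\quad(j\ge3,\ i\ne j).
\end{aligned}$$

By Taylor's formula, (8) and (9), with probability tending to one,

$$\sqrt nD(W,t)=-\Psi(t)\sum_{i\ne j}h_{ij}f_{ij}(t)+o(1)(1+\|t\|)^2$$

uniformly over $|W-I|\le R_n$ and $t\in\{t^1,\dots,t^K\}$. Put $Z_n=\sqrt nD_n(I,\cdot)$. Lemma 8(iii) now gives, uniformly over $W\in\Omega$ with $|W-I|\le R_n$,

$$\sqrt n\,\|D_n(W,\cdot)\|_{G_K}=\mathcal Q(h)^{1/2}+o_p(1),\qquad \mathcal Q(h)=\Big\|Z_n-\Psi\sum_{i\ne j}h_{ij}f_{ij}\Big\|_{G_K}^2. \tag{10}$$

*Step 4: location of the minimum.* Let $f_{ij}^0$ be $f_{ij}$ with $\beta=0$. The functions $f_{ij}^0$ and $f_{ji}^0$ are odd in exactly the coordinates $i,j$, and they are not proportional. Hence the whole family is linearly independent. The matrix of the quadratic part of $\mathcal Q$ therefore converges in probability to a positive definite matrix.

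The linear part of $\mathcal Q$ is determined by the integrals $\operatorname{Re}\int Z_n\Psi f_{ij}\,dG_K$. By Lemma 8(ii) and Chebyshev's inequality given the data, we may replace $(f_{ij},G_K)$ by $(f_{ij}^0,G)$ at a cost of $o_p(1)$.

The signed measure $\Psi f_{ij}^0\,dG$ is a product with two odd factors. By symmetry of the sources, each odd factor integrates the corresponding empirical marginal to $O_p(n^{-1/2})$. The product of marginals in $Z_n$ is thus negligible, and

$$\operatorname{Re}\int Z_n\Psi f_{ij}\,dG_K=\frac1{\sqrt n}\sum_{r=1}^ng_{ij}(S^{(r)})+o_p(1),\qquad g_{ij}(y)=\int\cos(t^Ty)\,\Psi f_{ij}^0\,dG .$$

The $g_{ij}(S)$ are bounded and have mean zero. Any nontrivial linear combination of the $g_{ij}$ is the Fourier transform of a nonzero integrable function, so it is continuous and nonconstant. Since $S$ has a positive density, the covariance matrix of the $g_{ij}(S)$ is nonsingular. Consequently the minimizer $\hat h$ of $\mathcal Q$ converges in law to a nondegenerate normal vector, and $\mathcal Q(\hat h)=O_p(1)$.

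The matrix with coordinates $\hat h$, unit rows and positive diagonal is at distance $O_p(1/(\beta\sqrt n))=o_p(R_n)$ from $I$. With probability tending to one, it belongs to $\Omega$ and (10) applies to it. On the other hand, every $W$ with $|W-I|\le r_n$ has $|h_{12}|\le(\log n)^{-1/8}$. Uniformly over these $W$,

$$\mathcal Q(h)\ge\mathcal Q(\hat h)+c\,\hat h_{12}^2-o_p(1).$$

The limit law of $\hat h_{12}$ has no atom at zero. By (10), the probability that any such $W$ minimizes the contrast tends to zero. ■

**Corollary 6** *Let $m\ge2$ and $K=\lceil n^b\rceil$ with $b>0$. MCCHFICA is $\sqrt n$-consistent in every model that satisfies the identifiability conditions and has a finite moment of some positive order if and only if $b\ge1/4$.*

**Proof** We have $\kappa<1/4$ for every $\alpha\in(0,1)$, and $\kappa\to1/4$ as $\alpha\to0$. Apply Theorem 3(iii) if $b\ge1/4$. Otherwise apply Theorem 4 with $\kappa>b$, so that $\sqrt n\,r_n\to\infty$. ■

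Remark 2: (i) For the logarithmic size of Chen & Bickel and any $\alpha<1$, Theorem 4 gives an error of at least $n^{-1/4}$ divided by a power of $\log n$. (ii) With probability at least $1-2^{-s}$, the sample of size $n_s$ coincides with a sample from the model truncated after $J_s$. That model has all exponential moments. The lower bound therefore also holds along a sequence of light-tailed models whose moments of order $\alpha$ stay bounded.

## 4. Sources without moments

Theorem 2 and Corollary 6 might suggest that $n^{1/4}$ frequencies, or at least some larger number, work for all sources. This is false.

**Theorem 7 (No sufficient size)** *Let $m=2$, and let $K\to\infty$ at any speed. There is a model satisfying the identifiability conditions, with $A=I$, for which*

$$\limsup_{n\to\infty}\Pr\big(|\hat W_K-W_0|>1/\log n\big)=1.$$

*Its sources have smooth densities with Fisher information for location at most 1.*

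**Proof** See Appendix C. ■

The mechanism differs from that of Section 3. When a source has rare and very large jumps, tiny changes of $W$ can set the phases at all $K$ frequencies at will. We arrange that these phases can cancel both the real and imaginary parts of the sampling noise at a wrong matrix. Near the true matrix, the imaginary part cannot be cancelled on a fixed set of frequencies.

## 5. Conclusion

Exact CHFICA is $\sqrt n$-consistent under identifiability alone, while its Monte Carlo version depends on the tails of the sources. A logarithmic size is more than enough when the means are finite. Under a moment of order $\alpha<1$ the required size is polynomial, with exponent $(1-\alpha)/(4-2\alpha)$, and without moments no size is enough.

The lower bounds concern the global minimizer (2) with Gaussian frequencies. They do not cover prewhitening, data-dependent frequencies or other sampling distributions. The exact power of the logarithm at the threshold remains open.

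## Appendix A

**Proof of Lemma 1** Choose $\delta$ so that $|\psi_j-1|\le1/2$ on $[-2\delta,2\delta]$ for every $j$, and let $\ell_j$ be the principal logarithm of $\psi_j$ there. For $t\in B$ and $V$ near $I$,

$$D=(e^L-1)\prod_{i,j}\psi_j(V_{ij}t_i),\qquad L(t)=\sum_j\Big\{\ell_j\Big(\sum_iV_{ij}t_i\Big)-\sum_i\ell_j(V_{ij}t_i)\Big\}.$$

*Part (a).* We have $|\ell_j(x+y)-\ell_j(x)|\le2E\min(2,|yS_j|)$ and $\ell_j(0)=0$. Thus $|L|\le Cu$. Since $u\to0$ as $W\to W_0$, it follows that $c|L|\le|D|\le C|L|$ on $B$. This proves (a), and it suffices to prove (b) and (c) for $L$ and Lebesgue measure.

*Part (b).* We use a weak form of the differencing argument in the Darmois–Skitovich theorem (Kagan et al. 1973). Fix $k\ne l$, labelled so that $S_l$ is not Gaussian. Let $f,g,w$ be smooth with compact support in $(-\delta,\delta)$, where $\int f=\int g=0$ and $w$ is a probability density. Put

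$$\chi(t)=f(t_k)g(t_l)\prod_{j\ne k,l}w(t_j).$$

Every function of a single coordinate integrates to zero against $\chi$. Therefore

$$\int L\chi\,dt=\int\sum_j\ell_j(y_j)\,\frac{\chi(V^{-T}y)}{\det V}\,dy .$$

The right side is smooth in $V$ and vanishes at $I$. Its derivative at $I$ with respect to $V_{ij}$ is $-\int\ell_j(y_j)\,\partial_j(y_i\chi)\,dy$, which is zero unless $\{i,j\}=\{k,l\}$. Hence

$$\int L\chi\,dt=-V_{kl}\Big(\int xf\Big)\Big(\int\ell_lg'\Big)-V_{lk}\Big(\int\ell_kf'\Big)\Big(\int xg\Big)+O(\epsilon^2). \tag{11}$$

A characteristic function whose logarithm is a polynomial of degree at most two near zero is Gaussian or degenerate. So $\ell_l$ is not such a polynomial, and we can choose $g$ with $\int g=\int xg=0$ and $\int\ell_lg'\ne0$. Taking $\int xf=1$ in (11) gives

$$|V_{kl}|\le C\int_B|L|+C\epsilon^2 .$$

Since $S_k$ is nondegenerate, $\ell_k$ is not linear. We can thus choose a second pair $f,g$ with $\int\ell_kf'\ne0$ and $\int xg=1$. Then (11) and the last bound give the same bound for $|V_{lk}|$. Taking the maximum over pairs and absorbing $C\epsilon^2$ proves (b).

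*Part (c).* Let $h_j=-\log|\psi_j|$, an even nonnegative function. Average $\operatorname{Re}L(\sigma_1t_1,\dots,\sigma_mt_m)$ over independent uniform signs $\sigma_i$. The result is

$$\bar L(t)=\sum_{i\ne j}h_j(V_{ij}t_i)-\frac12\sum_jE_\sigma\{h_j(x_j+y_j)+h_j(x_j-y_j)-2h_j(x_j)\}, \tag{12}$$

where $x_j=V_{jj}t_j$ and $y_j=\sum_{i\ne j}\sigma_i\sigma_jV_{ij}t_i$.

For $|y|\le C\epsilon_j$ we have

$$|\psi_j(x+y)+\psi_j(x-y)-2\psi_j(x)|\le2E(1-\cos yS_j)\le Cv .$$

Expanding the logarithm adds an error $O(u^2)=O(v)$, so the second differences of $h_j$ are also $O(v)$. Taking $x=0$ gives $h_j(y)=O(v)$. Thus $|\bar L|\le Cv$ on $B$.

Now integrate (12) against $\prod_jw(t_j)$. Since $y_j$ does not involve $t_j$, each second difference can be moved onto $w$, and it contributes $O(\epsilon^2)$. For the first sum, let $S_j'$ be an independent copy of $S_j$. The inequality $h_j\ge(1-|\psi_j|^2)/2$ gives

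$$\int h_j(zx)w(x)\,dx\ge cE\min\{1,z^2(S_j-S_j')^2\}\ge cE\min(1,z^2S_j^2)-Cz^2 .$$

The last step restricts $S_j'$ to a bounded interval of probability at least $1/2$. Hence $\int\bar L\prod_jw(t_j)\,dt\ge cv-C\epsilon^2$.

Suppose that $v\ge C_2\epsilon^2$, with $C_2$ large. This integral is then at least $cv$. Together with $|\bar L|\le Cv$, it shows that $\bar L\ge cv$ on a subset of $B$ of measure at least $c$. Every point of that set has a coordinate reflection at which $|L|\ge cv$, which proves (c).

If instead $v<C_2\epsilon^2$, then $u\le\sqrt{mv}\le C\epsilon$. By (a) and (b), $|D|\ge c\epsilon$ on a set of measure at least $c$, and (c) again follows. ■

## Appendix B

This appendix controls the sampling error. Let $F$ and $F_n$ denote a distribution and its empirical version. We use two published results. Our classes are continuous in finite-dimensional parameters, so there is no measurability problem, and complex functions are handled by their real and imaginary parts.

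**(E1)** For a uniformly bounded VC-subgraph class of symmetric kernels $k$,

$$\sup_k\Big|\iint k\,d(F_n-F)\,d(F_n-F)\Big|=O_p(1/n).$$

This is the maximal inequality for degenerate U-processes (Nolan & Pollard 1987, Sherman 1994). The diagonal terms contribute $O(1/n)$.

**(E2)** If a class has envelope $\Phi$ and $L^2(F)$ bracketing numbers $N(\eta)$, then

$$E\sup_f\Big|\sqrt n\int f\,d(F_n-F)\Big|\le C\int_0^{\|\Phi\|_F}\sqrt{1+\log N(\eta)}\,d\eta,$$

with $C$ absolute. If the integral is finite, the class is Donsker (van der Vaart & Wellner 1996, Theorems 2.14.2 and 2.5.6).

**Lemma 8** *In model (1), let $Z_n=\sqrt nD_n(W_0,\cdot)$.*

*(i) Without any moment condition, $\sup_\Omega\|D_n-D\|_G=O_p(n^{-1/2})$.*

*If $E\|S\|^\alpha<\infty$ for some $\alpha\in(0,1]$, then the following hold uniformly in $t$:*

*(ii) $\sup_\Omega\sqrt n\,|D_n-D|(W,t)\le O_p(1)(1+\|t\|)$;*

*(iii) for every sequence $\eta_n\to0$,*

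$$\sup_{W\in\Omega,\ |W-W_0|\le\eta_n}\big|\sqrt n(D_n-D)(W,t)-Z_n(t)\big|\le o_p(1)(1+\|t\|)^2.$$

**Proof** Put $\xi_n(\omega)=\sqrt n\{\psi_n(\omega;S)-\psi(\omega;S)\}$ and $\omega_i=t_iV_i^T$. Telescoping the product gives

$$\sqrt n(D_n-D)(W,t)=\xi_n(V^Tt)-\sum_i\xi_n(\omega_i)\prod_{k<i}\psi(\omega_k;S)\prod_{k>i}\psi_n(\omega_k;S). \tag{13}$$

Let $F$ be the law of $S$. For any $m\times m$ matrix $M$,

$$\int|\xi_n(M^Tt)|^2dG(t)=n\iint e^{-\|M(y-y')\|^2/2}\,d(F_n-F)(y)\,d(F_n-F)(y').$$

These kernels are a fixed monotone transform of members of a finite-dimensional space of polynomials, so they form a VC-subgraph class. By (E1), the supremum over $M$ is $O_p(1)$. Every argument of $\xi_n$ in (13) has the form $M^Tt$, which proves (i).

Next consider $f_\omega(y)=e^{\mathrm i\omega^Ty}/(1+\|\omega\|)$. The functions with $\|\omega\|\ge1/\eta$ lie in a single bracket of size $2\eta$. Also

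$$|f_\omega(y)-f_{\omega'}(y)|\le C\|\omega-\omega'\|^{\alpha/2}(1+\|y\|^{\alpha/2}),$$

and the last factor is square integrable. Thus $N(\eta)\le C\eta^{-C}$, and the class is Donsker by (E2). It follows that $|\xi_n(\omega)|\le O_p(1)(1+\|\omega\|)$, and that $\xi_n$ is asymptotically equicontinuous on compact sets.

With (13), the first fact gives (ii). The second gives (iii) on any fixed ball $\|t\|\le T$. Outside the ball, (ii) bounds the left side of (iii) by $O_p(1)(1+\|t\|)^2/T$. Letting $T\to\infty$ completes the proof. ■

## Appendix C

**Proof of Theorem 7** Call $Y$ *admissible* if it has the following two properties.

- It is the sum of a standard normal variable and an independent compound Poisson variable of finite variance.
- Its log characteristic function $\ell$ is real outside $\{1/T\le|x|\le T\}$ for some $T\ge1$.

The first source $S_1$ is standard normal throughout.

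**Claim.** *For every admissible $Y$ there are variables $J^{(n)}$, independent of $(S_1,Y)$, such that $Y+J^{(n)}$ is admissible and $\Pr(J^{(n)}\ne0)\to0$. Moreover, for a sample of size $n$ from $(S_1,Y+J^{(n)})$, the probability that some minimizer of $\|D_n(W,\cdot)\|_{G_K}$ lies within $1/\log n$ of $I$ tends to zero.*

The claim implies the theorem. Start with $Y_0=N_2+J_0$, as in Section 3, and $n_0=1$. Given $Y_{s-1}$, choose $n_s>n_{s-1}$ and $Y_s=Y_{s-1}+J^{(n_s)}$ so that $\Pr(Y_s\ne Y_{s-1})\le2^{-s}/n_{s-1}$ and the last probability in the claim is at most $2^{-s}$.

Almost surely $Y_s$ is eventually constant. Let $S_2$ be its limit. Samples of size $n_s$ from $S_2$ and $Y_s$ coincide with probability at least $1-2^{-s}$, which gives the asserted error bound. The variable $S_2$ has a standard normal summand, and it is not Gaussian by Cramér's theorem.

It remains to prove the claim. Constants below may depend on $Y$, but not on $n$ or on the jump size $a$.

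*Step 1: the perturbation.* Put $\tau=1/\log n$, $p=\tau^{1/10}$ and $q=\tau^{1/5}$. Let $\chi$ be a smooth even function equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Set

$$g(x)=\chi(x/T)-\chi(x/\tau^{7/8}).$$

For large $n$, $g=0$ when $|x|\le\tau^{7/8}$ or $|x|\ge2T$, and $g=1$ when $2\tau^{7/8}\le|x|\le T$. Write $g(x)=\int e^{\mathrm ixz}\varphi(z)\,dz$. The function $\varphi$ is real and even, with $\int|\varphi|\le C$ and $\int z^2|\varphi|\le C\tau^{-2}$. Put $\bar g(x)=\int e^{\mathrm ixz}|\varphi(z)|\,dz$, which is real and bounded.

Let $a=a_n$ be chosen in Step 4, and put $b=\sqrt2\,a$. The compound Poisson variable $J^{(n)}$ has jumps $\pm a$, each with intensity $p/2$, and jumps $\pm b+z$ with intensity $\frac q2(|\varphi(z)|\pm\varphi(z))\,dz$. Its log characteristic function is

$$p(\cos ax-1)+q\{\bar g(x)\cos bx-\bar g(0)\}+\mathrm i\,q\,g(x)\sin bx. \tag{14}$$

Thus $Y+J^{(n)}$ is admissible, and $\Pr(J^{(n)}\ne0)\le Cp$.

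*Step 2: the sampling noise is almost unchanged.* Let $D$ and $D_n$ refer to the perturbed model. Let $Z_n$ and $\Psi$ refer to the unperturbed sample from $S^0=(S_1,Y)$. We show that, uniformly in $t$ and in $W\in\Omega$ with $|W-I|\le2\tau^{3/4}$,

$$\sqrt nD_n(W,t)=\sqrt nD(W,t)+Z_n(t)+o_p(1)(1+\|t\|)^2. \tag{15}$$

Write $J^{(n)}=aU+bU'+U''$, where $U,U'$ are integers and the law of $(U,U',U'')$ does not involve $a$. The change in $\xi_n(\omega)/(1+\|\omega\|)$ caused by the perturbation is the empirical process evaluated at one of the functions

$$\frac{e^{\mathrm i\omega^TS^0}\{e^{\mathrm i(\theta U+\phi U'+\omega_2U'')}-1\}}{1+\|\omega\|},\qquad \omega\in\mathbb R^2,\quad\theta,\phi\in[0,2\pi].$$

This class has envelope $2\cdot1\{(U,U',U'')\ne0\}$, whose $L^2$ norm is at most $C\sqrt p$. It is Lipschitz in $(\omega,\theta,\phi)$, with a Lipschitz factor of $L^2$ norm at most $C\log n$. Treating large $\omega$ as in Lemma 8, we get $\log N(\eta)\le C\log(\eta^{-1}\log n)$.

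By (E2), the expected supremum is $O(\sqrt{p\log\log n})=o(1)$, whatever $a$ is. The perturbation also changes $\psi$ and $\psi_n$ by $O_p(p)$ uniformly. Now (13) and Lemma 8(iii), applied to $S^0$, give (15).

*Step 3: the contrast near $I$.* Let $\mathcal R=[1,2]\times[3T,4T]$, and write $x=W_{12}t_1$ and $y=W_{22}t_2$. The characteristic function of the second source enters $D(W,t)$ only at $x$, $y$ and $x+y$.

If $|W-I|\le\tau$, $t\in\mathcal R$ and $n$ is large, then $|x|\le2\tau$ and $y,\,x+y>2T$. Both $\operatorname{Im}\ell$ and $g$ vanish at these three points, so $D(W,t)$ is real. By (15),

$$\inf_{W\in\Omega,\ |W-I|\le\tau}\sqrt n\,\|D_n(W,\cdot)\|_{G_K}\ge\Big|\int_{\mathcal R}\operatorname{Im}Z_n\,dG_K\Big|-o_p(1). \tag{16}$$

Chebyshev's inequality given the data lets us replace $G_K$ by $G$ in this integral. Up to $o_p(1)$, the integral is then $n^{-1/2}$ times a sum of $n$ independent copies of $z(S^0)$, where

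$$z(s_1,s_2)=\int_{\mathcal R}\operatorname{Im}\big\{(e^{\mathrm it_1s_1}-e^{-t_1^2/2})(e^{\mathrm it_2s_2}-e^{\ell(t_2)})\big\}\,dG(t).$$

The function $z$ is bounded and continuous, and $Ez(S^0)=0$. Since $\ell(t_2)$ is real on $\mathcal R$, we have $z(0,s_2)>0$ for small $s_2>0$. As $S^0$ has a positive density, the variance of $z(S^0)$ is positive. The integral in (16) therefore has a nondegenerate normal limit.

*Step 4: a better fit away from $I$.* By Step 3, it is enough to choose $a$ so that

$$\inf_\Omega\sqrt n\,\|D_n(W,\cdot)\|_{G_K}=o_p(1). \tag{17}$$

For $W\in\Omega$ near $I$, the Gaussian summands give $|D(W,t)|\le2e^{-\|t\|^2/4}$. Hence $\sqrt nD=o(1)$ when $\|t\|>2\sqrt{\log n}$. We now treat the frequencies with $\|t\|\le2\sqrt{\log n}$.

Write $D=M(e^L-1)$, where $M$ is the product of the two marginal characteristic functions. By (14),

$$L=L_0+pH_1+qH_2+\mathrm iqH_3,$$

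where, with the phases $(\theta,\theta',\phi,\phi')=(ax,ay,bx,by)$,

$$\begin{aligned}
L_0&=-W_{11}W_{21}t_1t_2+\ell(x+y)-\ell(x)-\ell(y),\\
H_1&=\cos(\theta+\theta')-\cos\theta-\cos\theta'+1,\\
H_2&=\bar g(x+y)\cos(\phi+\phi')-\bar g(x)\cos\phi-\bar g(y)\cos\phi'+\bar g(0),\\
H_3&=g(x+y)\sin(\phi+\phi')-g(x)\sin\phi-g(y)\sin\phi'.
\end{aligned}$$

Let $W^*$ be the rotation near $I$ with $W^*_{12}=-W^*_{21}=\sin(\tau^{3/4})$. At $W^*$ the Gaussian terms of $L_0$ cancel. The remaining part of $\ell$ is Lipschitz, so

$$|L_0|\le C|x|\le C\tau^{1/4}=o(q).$$

For the moment, fix $W=W^*$ and regard the four phases as free. We have three facts.

- $H_1$ takes every value in $[-1/2,1/2]$, because $H_1=2\cos\theta(\cos\theta-1)$ when $\theta=\theta'$.
- If $g=1$ at one of $x,y,x+y$, then $H_3$ takes every value in $[-1/2,1/2]$. Indeed, it is odd and continuous, and its mean square over the phases is at least $1/2$.
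- If $g\ne1$ at all three points, then $\operatorname{Im}L_0=0$, and $\phi=\phi'=0$ gives $H_3=0$.

Choose first $(\phi,\phi')$ to set the imaginary part of $L$, and then $(\theta,\theta')$ to set its real part. The second choice is possible because $H_2$ is bounded and $q=o(p)$. For large $n$ we can thus always make $L=0$. When $g(x)=1$, we can give $L$ any complex value of modulus at most $q/4$.

Fix $\eta>0$ and let $\mathcal C=\{t:\|t\|\le1/\eta,\ |t_1|\ge\eta\}$. On $\mathcal C$ we have $g(x)=1$ for large $n$, and $|\Psi|$ is bounded below. So, with probability tending to one, there are phases for each $t^k$ with $\|t^k\|\le2\sqrt{\log n}$ that give

$$L=-\frac{Z_n(t^k)}{\sqrt n\,\Psi(t^k)}\,1\{t^k\in\mathcal C\}. \tag{18}$$

We next realize all these phases approximately with a single matrix. Almost surely, for each $j=1,2$, the $2K$ numbers $t_j^k,\sqrt2\,t_j^k$ are linearly independent over the rationals. By Kronecker's theorem, the line $r\mapsto(rt_j^k,\sqrt2\,rt_j^k)_{k\le K}$ is dense in $(\mathbb R/2\pi\mathbb Z)^{2K}$.

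By compactness and translation, there is a finite $\Lambda$ such that every interval of length $\Lambda$ has a $1/n$-dense image, for both values of $j$. It depends only on $n$ and the frequencies. Choose a nonrandom $a$ so large that $\Pr(\Lambda\le a/n^2)\ge1-1/n$.

On this event, moving $W^*_{12}$ and $W^*_{22}$ by at most $n^{-2}$ brings every phase within $1/n$ of its chosen value. Restoring unit rows moves the other two entries by at most $2/n$. Call the resulting matrix $W$. It lies in $\Omega$, and $|W-I|\le2\tau^{3/4}$.

For $\|t\|\le2\sqrt{\log n}$, the expression for $L$ is Lipschitz in the phases, and in $W$ with the phases held fixed. Both constants are bounded by a power of $\log n$. So (18) holds at $W$ with error $o(n^{-1/2})$. Also $|M|\le1$ everywhere, and $M\to\Psi$ uniformly on $\mathcal C$. Together with the bound for large $\|t\|$, this gives

$$\sqrt nD(W,t^k)=-Z_n(t^k)\,1\{t^k\in\mathcal C\}+o_p(1)$$

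uniformly in $k\le K$. By (15) and Lemma 8(ii),

$$\inf_\Omega n\|D_n(W,\cdot)\|^2_{G_K}\le O_p(1)\int_{\mathcal C^c}(1+\|t\|)^2\,dG(t)+o_p(1).$$

Neither $a$ nor the $O_p(1)$ factor depends on $\eta$, and the integral tends to zero with $\eta$. This proves (17), and with it the claim and the theorem. ■
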